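# Near Neighbor: What Does It Cost to Be Fair?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study near neighbor sampling in which the answer must respect distances. The input is a set of $n$ points in Euclidean space, a radius $r$, and a slack $c$. All points within distance $r$ of the query must be equally likely, no point may be more likely than a closer one, and nothing beyond distance $cr$ may be reported.

We show that this can be done at an overhead of $n^{O(1/\log^2 c)}$, whatever the density around the query, and that the overhead can be paid either in time or in space. With near-linear space, we sample exactly in time $n^{O(1/\log^2 c)}$. With space $n^{1+O(1/\log^2 c)}$, we sample almost exactly in time $n^{O(1/\sqrt c)}$.

We prove a matching lower bound for all rejection samplers that make few memory probes per trial, with arbitrary data-dependent preprocessing. In the unrestricted cell-probe model, we show that space $n^{1+\Theta(1/\log^2 c)}$ is necessary and sufficient to sample a fair neighbor of a data point with a constant number of probes. By comparison, ordinary approximate search has overhead $n^{O(1/c^2)}$.

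## 1. Introduction

A query to a similarity index usually has many acceptable answers, and the index decides which one is seen. Har-Peled and Mahabadi [HM19], and independently Aumüller, Pagh and Silvestri [APS20], asked for an index that makes this decision without bias. For a set $P\subseteq\mathbb R^d$ of $n$ points, let $N(q,r)$ be the set of points of $P$ within distance $r$ of the query $q$, and let $n(q,r)=|N(q,r)|$. The goal is to draw independent uniform samples from $N(q,r)$.

Locality sensitive hashing (LSH) solves the $c$-approximate near neighbor problem (ANN) in time about $n^\rho$, with $\rho=1/c^2$ [IM98, AI08]. The best fair version in this line of work takes time about $n^\rho+n(q,cr)/n(q,r)$ [APS20, AHM+22]. The density term can be linear in $n$. Some slack appears necessary to remove it, since sampling from $N(q,r)$ solves exact search.

One way to use the slack is to sample uniformly from an *approximate neighborhood*, which is any set between $N(q,r)$ and $N(q,cr)$. This costs no more than LSH [HM19]. However, the hash functions then decide which points are eligible.

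**When an approximate neighborhood is not enough.** There are several reasons to want more.

1. Two points at the same distance from the query can be reported with very different probabilities, even on average over the hash functions [APS20].
2. A statistic computed from the samples, or a random walk that uses them, describes an unknown set rather than a ball.
3. One may want closer points to be preferred according to a known weight function. This weighted case was left open in [APS20, AHM+22].

We therefore require the output to be ***order-fair***: it lies in $N(q,cr)$, it treats the points of $N(q,r)$ equally, and it never prefers a point to one that is at least as close. This is the analogue for search of the meritocratic condition of Joseph et al. [JKMR16]. The main example is the uniform distribution on a true ball $N(q,s)$ with $r\le s\le cr$.

The closest earlier result is due to Andoni, Haris, Kelman and Onak [AHKO26]. They split $[r,cr]$ into $k$ annuli and run the exact sampler on one whose density ratio is at most $n^{1/k}$. This gives sublinear query time for their *relaxed* fair problem, with exponent $\Theta(\log\log c/\log c)$. That is exponentially far from $1/c^2$, and we ask whether the gap is inherent.

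### 1.1. Results

Throughout, $c\ge2$, and $\widetilde O$ hides a factor of $d\cdot\mathrm{polylog}\,n$.

**(I) Paying in time.** With $\widetilde O(n)$ space and preprocessing time, one can sample exactly uniformly from a ball $N(q,s)$, for some $s\in[r,cr]$, in time $\widetilde O(n^{O(1/\log^2c)})$. One can also sample exactly in proportion to a fixed weight function of the distance. See Theorem 4.1 and Lemma 4.4.

**(II) Paying in space.** For any $2\le\lambda\le c$, both kinds of sampling are possible, up to a factor of $1+\varepsilon$ in the probabilities, with space $\widetilde O(n^{1+O(1/\log^2\lambda)}/\varepsilon^2)$ and query time $\widetilde O(n^{O(\lambda/c)})$. In particular, for any fixed $\sigma>0$, space $n^{1+\sigma}$ gives query exponent $O_\sigma(1/c)$. See Theorem 4.3.

**(III) One has to pay.** Consider any order-fair rejection sampler that uses space $n^{1+\sigma}$, $t$ probes per trial, and $n^\rho$ trials. Then $\rho+t\sigma=\Omega(1/\log^2c)$. See Theorem 5.2 for the precise statement.

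**(IV) A tight cell-probe bound.** For queries that are data points, as in a random walk, space $n^{1+\Theta(1/\log^2c)}$ is necessary and sufficient for a constant number of probes. See Corollary 5.7.

| | Space | Query time |
|---|---|---|
| [APS20, AHM+22] | $n^{1+O(1/c^2)}$ | up to $n$ |
| [AHKO26] | $n^{1+O(\log\log c/\log c)}$ | $n^{O(\log\log c/\log c)}$ |
| (I) | $n$ | $n^{O(1/\log^2c)}$ |
| (II), with $\lambda=\sqrt c$ | $n^{1+O(1/\log^2c)}$ | $n^{O(1/\sqrt c)}$ |

These results concern the asymptotic dependence on $c$. Our constants are large, and we claim no improvement for small $c$. The polynomial time lower bound in (III) is for rejection samplers. For unrestricted data-structures we prove only the probe bound of Corollary 5.7.

### 1.2. Where the exponent comes from

A sketch of $\log n$ bits confuses the distances $s$ and $(1+\delta)s$ with probability $n^{-\Theta(\delta^2)}$. At a well chosen radius, the number of points grows by only $n^{O(\delta/\log c)}$ between these two distances. The product of the two factors peaks at $\delta\approx1/\log c$, where it equals $n^{O(1/\log^2c)}$.

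To use such a sketch in linear space, we first partition the points coarsely. Each large bucket then pays for its own lookup table of sketches. The construction combines the sketch tables of [KOR00], multi-probing [Pan06], asymmetric thresholds as in [ALRW17], and the rejection sampling from a union of sets of [HM19].

Splitting a weight function into rings is standard in kernel density estimation [CKNS20], and density estimates yield approximate weighted samples [BIK+23]. For a kernel that decays like $x^{-\beta}$, the bound of [BCIS18] is $2^{O(\beta)}$. In our setting, that corresponds to exponent $O(1/\log c)$.

For the lower bound, we build a point set that has the worst growth rate at every radius simultaneously. Every ball is then dominated by points that lie in it only because of a weak random correlation with the query. A fast sampler must know these correlations for many points, and we show that a small part of its memory would reveal them. The argument uses cell sampling [PTW10] and a split into heavy and light cells in the spirit of [KT00].

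### 1.3. Paper organization

Section 2 gives definitions and standard tools. Section 3 builds the filters, and Section 4 turns them into samplers. Section 5 proves the lower bound.

## 2. Preliminaries

**Definition 2.1 (Order-fair).** Let $A\ge1$. A distribution $\mu$ supported in $N(q,cr)$ is *$A$-order-fair* if, for all $p,p'\in P$,
$$\|p'-q\|\le\max(r,\|p-q\|)\quad\Longrightarrow\quad\mu(p)\le A\,\mu(p').$$

Our data-structures are static and work in the real RAM model. Their guarantees have the following form. Fix a query with $N(q,r)\neq\emptyset$. With high probability over the preprocessing, the query procedure has the stated output distribution and expected time, over its own fresh coins. Given the preprocessing, different answers are therefore independent.

All our samplers repeat independent trials until one succeeds. If $N(q,r)$ may be empty, cap the number of trials at $O(\log n)$ times its expected bound, and report "empty" on reaching the cap. This report is correct with high probability, and the cap does not bias a reported point.

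A distribution is an *$\varepsilon$-approximation* of another if they agree at every point up to a factor of $1+\varepsilon$. We assume $1/n<\varepsilon<1$.

**Weighted sampling.** An *alias table* for a list of weights is built in linear time and returns a weighted sample in constant time [Vos91].

**Binomial tails.** Let $\mathrm{KL}$ denote binary relative entropy, so that $\mathrm{KL}(\phi\|F)\le(\phi-F)^2/(F(1-F))$. For $Y\sim\mathrm{Bin}(\ell,F)$, $\phi\le F$, and an integer $0\le i\le\ell$, we use the standard bounds
$$\Pr[Y\le\phi\ell]\le e^{-\ell\,\mathrm{KL}(\phi\|F)},\qquad \Pr[Y=i]\ge \frac{e^{-\ell\,\mathrm{KL}(i/\ell\,\|F)}}{\ell+1}.\tag{2.1}$$

**One-bit hashing.** We use the hash function of [DIIM04] modulo two. A *bit of scale $s$* is the function $p\mapsto\lfloor\langle z,p\rangle/s+\xi\rfloor\bmod2$. Here $z$ has independent centered normal coordinates of variance $2/\pi^2$, and $\xi$ is uniform in $[0,2)$.

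**Lemma 2.2.** *Two points at distance $x$ disagree on a bit of scale $s$ with probability $f(x/s)$, where $f$ is continuous and increasing, $f(y)\le\min(y,1/2)$, and $F:=f(1)>0.3$. Put $g(v)=f(e^v)-F$. There are absolute constants $c_1>0$ and $c_2\ge2$ such that*
$$\min(|v|,1)\le c_2|g(v)|\ \text{ for all }v,\qquad |v-c_1g(v)|\le c_2\,g(v)^2\ \text{ for }|v|\le1.$$

*Proof.* Let $Y=\langle z,p-q\rangle/s$. Given $z$, the probability of disagreement is the distance from $Y$ to the nearest even integer. This is at most $|Y|$, which gives $f(y)\le y$. Its Fourier series is $\frac4{\pi^2}\sum_{k\text{ odd}}(1-\cos\pi kY)/k^2$. Taking expectations,
$$f(y)=\frac4{\pi^2}\sum_{k\text{ odd}}\frac{1-e^{-k^2y^2}}{k^2}.$$
Hence $f\le1/2$ and $F\ge(1-1/e)/2$. The function $g$ is smooth, has positive derivative, and vanishes at $0$. Taylor's theorem, with $c_1=1/g'(0)$, gives the two inequalities. ∎

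## 3. Data-structure: Filters that follow a weight function

**The problem.** Fix $r_0>0$ and $\lambda\ge2$. Set $J=\lceil2\ln n\rceil$ and $\gamma=\lceil J/\ln^2\lambda\rceil$, and define
$$w(x)=1\ \text{ for }x\le r_0,\qquad w(x)=\exp\big(-\gamma\ln^2(x/r_0)\big)\ \text{ for }x>r_0.$$
For $0\le j\le J$, let $u_j=\sqrt{j/\gamma}$ and $s_j=r_0e^{u_j}$, so that $w(s_j)=e^{-j}$. The outer radius $R=s_J$ satisfies $R\le\lambda r_0$ and $w(R)\le n^{-2}$.

The *ring* $j(x)$ of a distance $x\le R$ is the least $j$ with $x\le s_j$. Thus $e^{-j(x)}\le w(x)\le e^{1-j(x)}$.

We want to sample from the *weighted distribution* on $N(q,R)$, which gives $p$ probability $w(\|p-q\|)/Z$. We assume $N(q,r_0)\ne\emptyset$, so that the normalizing sum satisfies $Z\ge1$. This section builds a filter for one ring. Fix $j$, and write $s=s_j$ and $u=u_j$.

### 3.1. Keys and sketches

The *key* of a point consists of $\lceil u_J^3\rceil$ groups of $\gamma$ independent bits, where the bits of group $i$ have scale $i^2s$. Its length is polylogarithmic. A disagreement in group $i$ costs $\lceil2\ln i\rceil$. Two keys are *close* if their disagreements cost at most $12\gamma$ in total. Let $\kappa(x)$ be the probability that two points at distance $x$ have close keys.

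**Lemma 3.1.** *At most $e^{14\gamma}$ keys are close to a given key, and they can be listed in polylogarithmic time each. For $x\le s$, we have $\kappa(x)\ge3/4$. For $0\le v\le u_J$, we have $\kappa(se^v)\le\exp(14\gamma-\gamma v^3/300)$.*

*Proof.* Summing $e^{12\gamma-\text{cost}}$ over all disagreement patterns bounds the number of close keys by $e^{12\gamma}\prod_i(1+i^{-2})^\gamma\le e^{14\gamma}$. A depth-first search over the bits lists them.

For $x\le s$, the expected cost is at most $\gamma\sum_{i\ge2}(2\ln i+1)/i^2\le3\gamma$, and Markov's inequality applies.

For $x=se^v$, consider the groups with $i\le e^{v/2}$. There are at least $\min(u_J^3,\,e^{v/2}/2)\ge v^3/96$ of them. Each of their bits disagrees with probability in $[0.3,0.5]$. So any fixed pattern has probability at most $0.7^{\gamma v^3/96}\le e^{-\gamma v^3/300}$. ∎

The *sketch* of a point consists of $\ell=\lceil j/2+C\gamma\rceil$ further independent bits of scale $s$, where $C$ is a large absolute constant. Set $\beta=2c_1\gamma u$. Since $\ell\ge\gamma(u^2/2+C)$, we have
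$$\ell=O(\log n),\qquad 4^\ell\,w(s)=e^{O(\gamma)},\qquad\beta^2/\ell=O(\gamma).\tag{3.1}$$

**Lemma 3.2.** *If $C$ is large enough, then $\beta\le\ell/(4c_2)$, and for every $x=se^v\le R$,*
$$\kappa(x)\,w(s)\le w(x)\exp\big(\beta g(v)+\ell g(v)^2/4\big).$$

*Proof.* Choose $C$ so that, for all $u,v\ge0$,
$$\frac{u^2/2+C}4\ge\max\big(2c_1c_2u,\ 2c_2u+c_2^2\big),\qquad \frac C{4c_2^2}\ge(8c_2^2+1)v^2+14-\frac{v^3}{300}.$$
The bound on $\beta$ follows. Write $g=g(v)$, and note that $\ln(w(s)/w(x))\le\gamma(2uv+v^2)$ for every $v$.

If $v\le-1$, then $|g|\ge1/c_2$, so $\beta g+\ell g^2/4\ge0$. Also $w(s)\le w(x)$, which proves the claim.

If $|v|\le1$, then Lemma 2.2 gives
$$\gamma(2uv+v^2)\le\beta g+\gamma(2c_2u+c_2^2)g^2\le\beta g+\ell g^2/4.$$

If $v\ge1$, then $g\ge1/c_2$ and $v\le u_J$. By Lemma 3.1 and the inequality $2uv\le u^2/(8c_2^2)+8c_2^2v^2$,
$$\ln\frac{\kappa(x)w(s)}{w(x)}\le\gamma\,\frac{u^2/2+C}{4c_2^2}\le\frac{\ell g^2}4.\qquad∎$$

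### 3.2. Loose and tight filters

A *filter* consists of a key function, a sketch function, and a threshold $H$. A point *passes* it if its key is close to that of $q$, and its sketch differs from that of $q$ in at most $H$ bits. The filter is *loose* if $H=\ell F+\sqrt\ell$, and *tight* if $H=\ell F-\beta F(1-F)$.

Let $k(x)$ be the probability that a point at distance $x$ passes. This function is non-increasing, because the bits are independent and $f$ is increasing. Define the *multiplier* $m=w(s)/k(s)$.

**Lemma 3.3.** *Let $x\le R$.*

*(A) For a loose filter, $k(s)\ge1/2$ and $m\,k(x)\le e^{O(\gamma)}w(x)$.*

*(B) For a tight filter, $k(s)\ge e^{-O(\gamma)}/\ell$ and $m\,k(x)\le O(\ell)\,w(x)$. If $x=se^v\ge s$, the last bound improves by a factor of $e^{-\ell g(v)^2/4}$.*

*Proof.* (A) Hoeffding's inequality gives $k(s)\ge\frac34(1-e^{-2})\ge\frac12$. This also settles the case $x\le s$. For $x\ge s$, the sketch test succeeds with probability at most
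$$\exp\big(-2\max(0,\sqrt\ell g-1)^2\big)\le\exp(2-\ell g^2).$$
By Lemma 3.2, $m\,k(x)/w(x)\le2\exp(2+\beta g-3\ell g^2/4)\le2\exp(2+\beta^2/(3\ell))$. Now apply (3.1).

(B) Let $\phi=H/\ell$, which lies in $[1/4,F]$, and let $E=\ell\,\mathrm{KL}(\phi\|F)$. Then $E\le\beta^2/\ell=O(\gamma)$. Apply (2.1) with $i=\lfloor H\rfloor$. The rounding changes the exponent by $O(1)$, so $k(s)=\Omega(e^{-E}/\ell)$.

The function $y\mapsto\mathrm{KL}(\phi\|y)$ has derivative $\beta/\ell$ at $y=F$, and its second derivative is at least $1$ everywhere. Thus
$$\ell\,\mathrm{KL}(\phi\|F+g)\ge E+\beta g+\ell g^2/2.$$
Together with Lemma 3.2, this gives
$$m\,\kappa(x)\,e^{-\ell\,\mathrm{KL}(\phi\|F+g)}\le O(\ell)\,w(x)\,e^{-\ell g^2/4}.\tag{3.2}$$

Let $x_0\le s$ be the distance at which $F+g=\phi$. For $x\ge x_0$, the left side of (3.2) is at least $m\,k(x)$, by (2.1). At $x_0$, the left side is at least $3m/4$. So for $x<x_0$ we have $m\,k(x)\le m\le O(\ell)w(x_0)\le O(\ell)w(x)$. ∎

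### 3.3. Storing a filter

Group the points into *buckets* by their keys, and group each bucket into *classes* by their sketches. A bucket is *large* if it has at least $n_0$ points, where
$$n_0=4^\ell\ \text{ for a loose filter},\qquad n_0=\frac1{m\,e^{14\gamma}(J+1)}\ \text{ for a tight filter}.$$
For each large bucket, and each of the $2^\ell$ possible query sketches, store an alias table over the classes that pass the sketch test, weighted by their sizes.

The *candidate set* $X$ of $q$ is taken from the buckets whose keys are close to that of $q$. A large bucket contributes its passing points, and a small bucket contributes all its points. Once these buckets are located, we know $|X|$ and can sample uniformly from $X$ in constant time.

**Lemma 3.4.** *The set $X$ contains every point that passes. A loose filter takes $\widetilde O(n)$ space and construction time, and satisfies $m\,\mathbb E|X|\le e^{O(\gamma)}Z$. A tight filter takes $\widetilde O(ne^{O(\gamma)})$ space, and satisfies $m\,\mathbb E|X|=O(Z\log n)$.*

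*Proof.* The tables have total size $O(n4^\ell/n_0)$. The space bounds follow from (3.1) and Lemma 3.3. Next,
$$m\,\mathbb E|X|\le\sum_{p\in P}m\,k(\|p-q\|)+m\,e^{14\gamma}n_0.$$
The last term is $e^{O(\gamma)}$ for a loose filter, and $1/(J+1)$ for a tight one. For the points of $N(q,R)$, apply Lemma 3.3. For the remaining points, use $k(x)\le k(R)$, Lemma 3.3, and $w(R)\le n^{-2}$. ∎

## 4. Reporting an order-fair neighbor

**Preprocessing.** A *family* consists of $L$ independent filters for each ring $j$. Write $k_j$ and $m_j$ for their parameters, and $X_{j,1},\dots,X_{j,L}$ for their candidate sets. The *mass* of the family at $q$ is
$$M=\frac1L\sum_{j,i}m_j|X_{j,i}|.$$
We store $O(\log n)$ independent families, and a query uses the one of least mass. By Markov's inequality, with high probability that mass is at most $2\,\mathbb E M$.

**Trials.** A trial picks a filter $(j,i)$ with probability proportional to $m_j|X_{j,i}|$, and then picks a uniform point $p\in X_{j,i}$. So each triple $(j,i,p)$ with $p\in X_{j,i}$ has probability $m_j/(LM)$. Below, $x=\|p-q\|$. The samplers differ in which filters they use and when they accept $p$.

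### 4.1. Exact sampling in near-linear space

**Theorem 4.1.** *Let $r_0=r$ and $\lambda=c$. After $\widetilde O(n)$ preprocessing time, and with $\widetilde O(n)$ space, one can sample exactly from the weighted distribution on $N(q,R)$ in expected time $\widetilde O(n^{O(1/\log^2c)})$. This distribution is $1$-order-fair.*

*Proof.* Use loose filters and $L=\Theta(\log n)$. With high probability, in every family, every point of $N(q,R)$ passes some filter of its own ring.

Reject the trial unless $x\le R$, $j=j(x)$, and $i$ is the first filter of ring $j$ that $p$ passes. (This is the rule of Karp and Luby [KL83].) If these conditions hold, accept with probability $w(x)/(e\,m_j)$. This is at most $1$, since $m_j\ge e^{-j}$.

A trial thus outputs each $p\in N(q,R)$ with probability exactly $w(x)/(eLM)$. By Lemma 3.4, the expected number of trials is $eLM/Z\le e^{O(\gamma)}\log^2n$. Each takes $\widetilde O(1)$ time, and locating the buckets takes $\widetilde O(e^{14\gamma})$ time. Finally, $w$ is non-increasing, it is constant on $[0,r]$, and $R\le cr$. ∎

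### 4.2. Almost exact sampling via precomputation

Tight filters need few trials, but there are many filters to look up. For a query that is a data point, the lookups can be done in advance.

**Lemma 4.2.** *With space $\widetilde O(ne^{O(\gamma)}/\varepsilon^2)$, given $q\in P$, one can sample from an $\varepsilon$-approximation of the weighted distribution on $N(q,R)$ in expected time $\widetilde O(1)$.*

*Proof.* Use tight filters and $L=\Theta(\varepsilon^{-2}\log n/\min_jk_j(s_j))$. For each $q\in P$, store an alias table over the pairs (filter, close bucket) of its family of least mass. A pair is weighted by $m_j$ times the number of candidates it contributes. The table has at most $(J+1)Le^{14\gamma}$ entries, which gives the space bound.

Reject unless $x\le R$, $j=j(x)$, and $p$ passes the chosen filter. If these conditions hold, accept with probability $w(x)/(e\,m_jk_j(x))$. This is at most $1$, since $k_j(x)\ge k_j(s_j)$. The function $k_j$ is monotone and does not depend on $P$, so we tabulate it on $[0,s_j]$ in advance, rounded up to a power of $1+\varepsilon$.

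By Chernoff's inequality, with high probability every $p\in N(q,R)$ passes $(1\pm\varepsilon)Lk_j(x)$ filters of its own ring, in every family. So a trial outputs $p$ with probability $(1\pm O(\varepsilon))\,w(x)/(eM)$. Lemma 3.4 gives $M=O(Z\log^2n)$. Rescaling $\varepsilon$ finishes the proof. ∎

For other queries we use the following case of the trade-off in [ALRW17]. For fixed $\alpha>1$, Euclidean $\alpha$-ANN can be solved with query time $dn^{o(1)}$ and space $n^{1+(2\alpha^2-1)/(\alpha^2-1)^2+o(1)}+O(dn)$. Repetition makes it succeed with high probability.

**Theorem 4.3.** *Fix $2\le\lambda\le c$, and let $r_0=cr/\lambda$. There is a radius $R'\in[r_0,R]$ such that one can sample from an $\varepsilon$-approximation of the weighted distribution on $N(q,R')$, with space $\widetilde O(n^{1+O(1/\log^2\lambda)}/\varepsilon^2)$ and expected time $\widetilde O(n^{O(\lambda/c)})$. The output is $(1+\varepsilon)^2$-order-fair.*

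*Proof.* Let $\alpha=2+\ln\lambda$ and $\Delta=\gamma\alpha r/r_0=O((\lambda/c)\ln n)$. If $e^{2\Delta}>n/2$, scanning $P$ meets the time bound, so assume otherwise.

Since $|(\ln w)'|\le\gamma/r_0$, changing a distance by at most $\alpha r$ changes its weight by a factor of at most $e^\Delta$. Let $R'=R-\alpha r$. Then $w(R')\le e^\Delta n^{-2}<1$, so $R'>r_0$.

Use the ANN structure to find $a\in P$ with $\|a-q\|\le\alpha r$. Then $N(q,R')\subseteq N(a,R)$. Draw $p$ by applying Lemma 4.2 to $a$. If $\|p-q\|\le R'$, accept $p$ with probability
$$e^{-\Delta}\,\frac{w(\|p-q\|)}{w(\|p-a\|)}\in[e^{-2\Delta},1].$$
The accepted point has the required distribution.

A point outside $N(q,R')$ has weight at most $w(R-2\alpha r)\le1/(2n)$ as seen from $a$, while $a$ itself has weight $1$. So a constant fraction of the draws land in $N(q,R')$, and $O(e^{2\Delta})$ draws suffice in expectation. ∎

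### 4.3. Uniform sampling from a ball

**Lemma 4.4.** *Within the bounds of Theorem 4.1, one can compute a radius $s\in[r,cr]$ and sample exactly uniformly from $N(q,s)$. The radius depends only on $q$ and the preprocessing. The same holds, up to an $\varepsilon$-approximation, within the bounds of Theorem 4.3.*

*Proof.* Draw $O(\log^2n)$ weighted samples, using coins that were stored during preprocessing. We need only $\widetilde O(n)$ such coins, since otherwise scanning $P$ is faster. Let $j$ be the most frequent ring among these samples. By Chernoff's inequality, with high probability its true probability is at least $1/(2J+2)$.

Let $s=\min(s_j,R')$, where $R'=R$ in the case of Theorem 4.1. Now draw fresh weighted samples, and accept a point at distance $x\le s$ with probability $e^{-j}/w(x)$. This cancels the weights. A point of ring $j$ is accepted with probability at least $1/e$, so $O(\log n)$ draws suffice in expectation. ∎

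### 4.4. A constant number of probes

In the cell-probe model, only memory accesses are counted. Assume that a cell can hold an input point and polylogarithmically many further bits.

**Lemma 4.5.** *Fix $c$ and $\varepsilon$. With $n^{1+O(1/\log^2c)}$ cells, given $q\in P$, one can draw a $(1+\varepsilon)$-order-fair sample. The expected number of probes is bounded by an absolute constant.*

*Proof.* Use the structure of Lemma 4.2 with $r_0=r$ and $\lambda=c$, so that $\gamma=\Omega_c(\log n)$. Multiply $m_0$ by $\ln^2n$ throughout. Call $j$ *admissible* for $x\le R$ if $j\ge j(x)-\gamma$, and define
$$\widehat w(x)=\sum_{j\text{ admissible for }x}m_jk_j(x).$$
This function is non-increasing, and the term $j=j(x)$ shows that $\widehat w(x)\ge w(x)/e$.

Reject unless $x\le R$, $j$ is admissible for $x$, and $p$ passes the chosen filter. If these conditions hold, accept with probability $\min(1,\widehat w(r)/\widehat w(x))$. Storing the sketches next to the table entries makes a trial cost $O(1)$ probes. Polylogarithmic precision suffices for the alias tables.

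*Fairness.* An admissible $j$ has $m_j\le e^{O(\gamma)}\widehat w(x)$. Take $L=e^{O(\gamma)}/\varepsilon^2$ large enough. By Chernoff's inequality, the sum of $m_j/L$ over the admissible filters that $p$ passes is $(1\pm\varepsilon)\widehat w(x)$, with high probability. Up to this error, the output is proportional to $\min(\widehat w(x),\widehat w(r))$, which is order-fair. Rescale $\varepsilon$ to get the stated factor.

*Number of trials.* Suppose $j$ is not admissible for $x=s_je^v$. Then $v>0$ and $2u_jv+v^2>1$, so $\min(v,1)\ge1/(2u_j+1)$ and $\ell g(v)^2=\Omega(\gamma)$. By Lemma 3.3(B), the terms $m_jk_j(x)$ for all such $j$ sum to $o(w(x))$. The calculation of Lemma 3.4 now gives
$$\mathbb E M=O\Big(\sum_{p\in N(q,R)}\widehat w(\|p-q\|)\Big).$$
So a trial reaches the last acceptance step with constant probability.

For $j=0$, the threshold $H=\ell F$ is the mean of the binomial, so $k_0(r)=\Omega(1)$. Hence $\widehat w(r)=\Omega(m_0)$, while $\widehat w(0)\le m_0+O(\log^2n)=O(m_0)$. The last step therefore also succeeds with constant probability. ∎

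## 5. The price has to be paid

The notation of this section is independent of Sections 3 and 4.

### 5.1. The model

**Definition 5.1 (Rejection sampler).** The memory has $S\ge n$ cells of $\omega$ bits each, and is an arbitrary function of $P$ and of public coins. A query $q$ receives a free *hint* of $n^{1/3}$ bits, which is an arbitrary function of $P$, $q$ and the public coins.

The query then runs independent, identically distributed *trials*. A trial sees $q$, the hint, the public coins and fresh coins. It probes at most $t\ge1$ cells adaptively, and may name the index of a point. A referee who knows all of $P$ watches the trials, decides when to stop, and outputs one of the named points.

The query is *served* if, given the public coins, the output is $A$-order-fair and the expected number of trials is at most $T$.

The hint can hold the outcome of a long search, such as a list of LSH buckets and their sizes. For large $c$, the samplers of Section 4 fit this model with $t=O(1)$. Sampling an approximate neighborhood from LSH buckets has the same form, with both exponents $O(1/c^2)$, but it is not order-fair.

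**Theorem 5.2.** *There is an absolute constant $C_1$ such that the following holds for all $n\ge C_1$ and $c\ge2$. Suppose that a rejection sampler for $n$-point sets $P$ in dimension $\lceil C_1\log^2c\,\log n\rceil$ serves each $q\in P$ with probability at least $0.9$. Then*
$$T\cdot\Gamma^{40t}\ge n^{1/(C_1\log^2c)},\qquad\text{where }\ \Gamma=\frac{A\,S\,\omega\log_2n}{n}.$$

### 5.2. The instance

**Parameters.** Let $L=7000$ and $m=\lceil C_2\ln^2c\rceil$, where $C_2$ is a large constant. Assume, for a contradiction, that $T\Gamma^{40t}<n^{1/(6m)}$. Let $B=\lfloor n^{1/(2m)}\rfloor$. Since $\Gamma\ge\log_2n$, we have
$$B\ge n^{1/(3m)},\qquad T\Gamma^{40t}\le\sqrt B\le n^{1/4},\qquad m\le\log_2n,\qquad S\le\Gamma n\le n^2.\tag{5.1}$$
In particular, $B\ge(A\log_2n)^{80}$. Set
$$D=\lceil120L\ln n\rceil,\qquad\tau=2\sqrt{\ln B/D},\qquad\delta=\tau/240,\qquad\Delta_i=e^{\delta i},\qquad r^2=\Delta_L.$$
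Then $1/(100Lm)\le\tau^2\le1/(60Lm)$, so $\delta m=\Theta(\sqrt m)$. For large $C_2$, it follows that
$$\delta L\le1/5,\qquad 41\tau\le1/5,\qquad\tfrac34\Delta_{m-18}>(cr)^2.\tag{5.2}$$
The last inequality is the reason that $m$ must be of order $\log^2c$.

**A codebook.** Let $\mathcal H=\{\pm D^{-1/2}\}^D$. For a fixed $u\in\mathcal H$ and a uniform $x\in\mathcal H$, let $\Phi(\theta)=\Pr[\langle u,x\rangle\ge\theta]$. Hoeffding's inequality gives $\Phi(\theta)\le e^{-D\theta^2/2}$ for $\theta\ge0$. For $0\le\theta\le41\tau$, (2.1) gives $\Phi(\theta)\ge e^{-D(\theta+2/D)^2}/(D+1)$. In these respective ranges,
$$\Phi(\theta)\le B^{-2\theta^2/\tau^2},\qquad\Phi(\theta)\ge2B^{-4\theta^2/\tau^2-1}.\tag{5.3}$$

Let $\Sigma=[B]^L$ be the set of *labels*, and let $h=30m$. By (5.3), $|\Sigma|\,\Phi(41\tau)\ge B^{275}$.

**Lemma 5.3.** *There are vectors $u_b\in\mathcal H$, for $b\in\Sigma$, with the following properties.*

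*(A) For any $h$ distinct labels, a uniform $x\in\mathcal H$ satisfies $\langle u_b,x\rangle\ge\tau$ for all of them with probability at most $B^{-h}$.*

*(B) For every $x\in\mathcal H$ and $0\le\theta\le41\tau$, at most $2|\Sigma|\Phi(\theta)$ labels satisfy $\langle u_b,x\rangle\ge\theta$.*

*Proof.* Choose the vectors independently and uniformly.

For $h$ distinct labels, $\|\sum u_b\|^2=\frac hD\sum_{i=1}^DY_i^2$, where the $Y_i$ are independent normalized sums of $h$ random signs. These satisfy $\mathbb E\,e^{Y_i^2/4}\le\sqrt2$. So $\|\sum u_b\|^2>2h$ has probability at most $(\sqrt2\,e^{-1/2})^D\le e^{-D/7}$. There are at most $|\Sigma|^h\le e^{D/8}$ choices of labels, so with high probability this happens for none of them. Hoeffding's inequality then gives
$$\Pr\Big[\big\langle\textstyle\sum u_b,x\big\rangle\ge h\tau\Big]\le e^{-hD\tau^2/4}=B^{-h}.$$

For fixed $x$ and $\theta$, property (B) fails with probability at most $\exp(-B^{275}/3)$. There are at most $2^D(D+1)$ distinct events to exclude. ∎

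**The tree.** Take a complete $B$-ary tree with its leaves at level $0$ and its root at level $m$. A leaf is a string $(y_1,\dots,y_m)\in[B]^m$, and its ancestor at level $i$ is $(y_{i+1},\dots,y_m)$. Give each node $v$ a unit vector $z_v$ in dimension $O(\log n)$, with pairwise inner products at most $1/4$.

The levels $L,\ L+\lceil1/\delta\rceil,\ L+2\lceil1/\delta\rceil,\dots$, up to $m$, are *marked*. The label of a leaf at a marked level $k$ is $(y_{k-L+1},\dots,y_k)$. For $i\ge L$, let $i^*$ be the highest marked level that is at most $i$, and let $\alpha_i=\frac29\Delta_{i^*}$. The sequence $\alpha_i$ is non-decreasing, and $\Delta_i/13\le\alpha_i\le\Delta_i/4$.

**The points.** Each leaf is a query point. Let $K=\lfloor n/(mB^m)\rfloor$, so that $KB^m\ge n/(2m)$ and $K\ge\sqrt n/(2m)$. Each node of level $i\in[L,m]$ *owns* $KB^i$ points. Each owned point $p$ receives an independent uniform $x_p\in\mathcal H$. This is the only randomness in the instance.

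The coordinates of a query $q$, and of a point $p$ owned by a node $v$ of level $i$, come in the following blocks.

1. There is a block for each level $l\in[L,m-1]$, scaled by $\sqrt{\frac23(\Delta_{l+1}-\Delta_l)}$. In it, $q$ has the $z$-vector of its ancestor at level $l$. The point $p$ has the $z$-vector of the ancestor of $v$ at level $l$ if $l\ge i$, and zero otherwise.
2. There is a block for each marked level $k$, scaled by $\sqrt{\Delta_k/9}$. In it, $q$ has $u_b$, where $b$ is its label at level $k$. If $k\ge i+L$, all the leaves below $v$ share this label, and $p$ has the same vector as they do. If $k=i^*$, then $p$ has $x_p$. Otherwise $p$ has zero.
3. In one last coordinate, $q$ has zero and $p$ has $o_i$, where
$$o_i^2=\Delta_i-\tfrac23(\Delta_i-\Delta_L)-\tfrac19\Big(\Delta_{i^*}+\sum_{\text{marked }k<i+L}\Delta_k\Big).$$
This is non-negative, because the sum is at most $\Delta_{i+L}/(1-1/e)\le2\Delta_i$.

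The set $P$ consists of the owned points, the queries, and enough remote points to reach size $n$. The dimension is $O(m\log n)$.

For $p$ as above, let $b_p(q)$ be the label of $q$ at level $i^*$, and let $\theta(q,p)=\langle u_{b_p(q)},x_p\rangle$. Let $j=j(q,p)\ge i$ be the level of the lowest common ancestor of $q$ and $v$. Then
$$\|p-q\|^2\ge\Delta_j-\alpha_i\,\theta(q,p),\qquad\text{with equality if }j=i.\tag{5.4}$$
The equality holds by the choice of $o_i$. If $j>i$, each block of the first kind with $i\le l<j$ adds at least $\Delta_{l+1}-\Delta_l$, and the marked blocks with $k\ge i+L$ add a non-negative amount.

For given $q$ and $j$, at most $mKB^j$ owned points have $j(q,p)=j$.

### 5.3. What fairness forces

Call a pair $(q,p)$ *typical* if $p$ is an owned point and $\tau\le\theta(q,p)\le41\tau$.

**Lemma 5.4.** *With probability at least $0.9$, the instance has the following property. Take any $A$-order-fair distributions $\mu_q$, for any subset of the queries, and give the pair $(q,p)$ mass $\mu_q(p)/B^m$. Then:*

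*(A) The pairs that are not typical have total mass at most $0.1$.*

*(B) The typical pairs with a given $p$ have mass at most $\Gamma^4/n$.*

*(C) The typical pairs with a given $p$ and a given value of $b_p(q)$ have mass at most $1/(nB)$.*

*Proof.* Fix $q$, $j\in[L,m]$ and $\theta\in[0,41\tau]$. In expectation, the ancestor of $q$ at level $j$ owns $KB^j\Phi(\theta)\ge K$ points with $\theta(q,\cdot)\ge\theta$. By Chernoff's inequality, with high probability it owns at least half that many, for all $q,j,\theta$ simultaneously. By (5.4), these points are within squared distance $\Delta_j-\alpha_j\theta$ of $q$. Order-fairness then gives, for every $p\in P$,
$$\max(r^2,\|p-q\|^2)\ge\Delta_j-\alpha_j\theta\quad\Longrightarrow\quad\mu_q(p)\le\frac{2A}{KB^j\Phi(\theta)}.\tag{5.5}$$

(A) Remote points have no mass. Three other kinds of pairs are not typical.

*The point $p$ is a query.* Apply (5.5) with level $L$ and threshold $0$. These pairs have mass at most $4AB^m/(KB^L)\le8Am/B^L=o(1)$.

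*The correlation $\theta(q,p)$ is less than $\tau$.* Let $j=j(q,p)$. By (5.4), $\|p-q\|^2\ge\frac34\Delta_j$. So by (5.2), if $\mu_q(p)>0$ then $j':=j+18\le m$. Since $18\delta\le\tau/13$,
$$\Delta_{j'}-2\tau\alpha_{j'}\le\Delta_{j'}(1-\tau/13)-\tau\alpha_j\le\Delta_j-\tau\alpha_j\le\|p-q\|^2.$$
By (5.3), $\Phi(2\tau)\ge2B^{-17}$. So (5.5), with level $j'$ and threshold $2\tau$, gives $\mu_q(p)\le A/(KB^{j+1})$. The total mass is at most $Am^2/B=o(1)$.

*The correlation $\theta=\theta(q,p)$ exceeds $41\tau$.* With $j=j(q,p)$, we have $\|p-q\|^2\ge\Delta_j(1-\theta/4)\ge\Delta_je^{-\theta/3}$. Apply (5.5) with level $\max(L,\,j-\lceil80\theta/\tau\rceil)$ and threshold $0$. This gives
$$\mu_q(p)\le \frac{4A\,B^{80\theta/\tau+1}}{KB^j}.$$
Sum these upper bounds over all such pairs, and divide by $B^m$. By (5.3), the result has expectation at most
$$4Am^2(D+1)\max_{z\ge41}B^{80z+1-2z^2}=o(1).$$
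Markov's inequality completes the proof of (A).

(B) and (C). Fix $p$, of level $i$, and a label $b$ with $\theta=\langle u_b,x_p\rangle\in[\tau,41\tau]$. For each $j\ge i$, at most $B^j/|\Sigma|$ queries have $j(q,p)=j$ and $b_p(q)=b$. Since $\alpha_i\le\alpha_j$, (5.5) applies to each of them with level $j$ and threshold $\theta$. Summing over $j$, the mass for this $p$ and $b$ is at most
$$\frac{2Am}{KB^m\,|\Sigma|\,\Phi(\theta)}\le\frac{4Am^2}{n\,|\Sigma|\,\Phi(\theta)}.$$
This proves (C). There are at most $D+1$ values of $\theta$, and by Lemma 5.3(B) each occurs for at most $2|\Sigma|\Phi(\theta)$ labels. So the mass for $p$ is at most $8Am^2(D+1)/n\le\Gamma^4/n$. ∎

### 5.4. A small view reveals too much

Fix the public coins so that, on average over the instance, at least a $0.9$ fraction of the queries is served. With probability at least $1/2$, at least a $0.8$ fraction is then served. Call the instance *good* if this holds together with Lemma 5.4. The instance is good with probability at least $0.4$.

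A *run* consists of a uniformly random query and the fresh coins of one trial. Its *actions* are its probes and the naming of a point.

A *view* consists of the hints of all the queries, together with the addresses and contents of at most $11n/\Gamma^8$ cells. Given only a view, one can follow a run up to and including its first action that is not a probe into the view. The run *reaches* the actions met in this way. For an owned point $p$, an action $a$ and a label $b$, let
$$\psi_{p,a}(b)=\Pr\big[\text{the run reaches }a\text{ and }b_p(q)=b\big].$$
These numbers are determined by the view alone.

Set $\Lambda=\Gamma^{9t}/n$, $\eta=\Gamma^{-30t}/(Tn)$, and $E_p=\{b:\langle u_b,x_p\rangle\ge\tau\}$. A view *exposes* $p$ if some action $a$, which is either a probe or the naming of $p$, satisfies
$$\sum_{b\in\Sigma}\psi_{p,a}(b)\le\Lambda\qquad\text{and}\qquad\sum_{b\in E_p}\min\Big(\psi_{p,a}(b),\frac1{nB}\Big)\ge\eta.\tag{5.6}$$

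**Lemma 5.5.** *With probability $1-o(1)$, no view exposes $n/\Gamma^5$ points.*

*Proof.* Fix a view, a point $p$, and an action $a$ that satisfies the first condition of (5.6). Let $y_b=\min(\psi_{p,a}(b),1/(nB))$. Following [SSS95], let $Y$ be the sum of $y_{b_1}\cdots y_{b_h}$ over all ordered tuples of $h$ distinct labels of $E_p$. By Lemma 5.3(A), $\mathbb EY\le(\Lambda/B)^h$.

If the second condition of (5.6) holds, then $Y\ge(\eta-h/(nB))^h\ge(\eta/2)^h$, by (5.1). The probability of this is at most
$$\Big(\frac{2\Lambda}{\eta B}\Big)^h=\Big(\frac{2T\Gamma^{39t}}B\Big)^h\le B^{-h/2}\le n^{-5}.$$

There are $S+1$ choices of $a$, so the fixed view exposes $p$ with probability at most $n^{-2}$. This event depends only on $x_p$, so it is independent across points. Hence the view exposes at least $n'=\lceil n/\Gamma^5\rceil$ points with probability at most $\binom n{n'}n^{-2n'}\le n^{-n'}$.

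The address and contents of a cell take at most $4\Gamma$ bits, and the hints take at most $n^{5/6}$ bits. So a view is described by at most $44n/\Gamma^7+n^{5/6}\le n/\Gamma^6$ bits. A union bound over all views finishes the proof. ∎

**Lemma 5.6.** *For every good instance, some view exposes $n/\Gamma^5$ points.*

*Proof.* Let $\pi_q(p)$ be the probability that a trial for $q$ names $p$. If $q$ is served, with output distribution $\mu_q$, then Wald's identity gives $\mu_q(p)\le T\pi_q(p)$. We use only the weaker fact that $\mu'_q=\min(\mu_q,T\pi_q)$ has total mass at least $0.9$.

Define a measure $\nu$ on runs by its density with respect to their probability. If $q$ is served, the run names $p$, and $(q,p)$ is typical, the density is $\mu'_q(p)/\pi_q(p)\le T$. Otherwise it is zero. By Lemma 5.4(A), the total mass of $\nu$ is at least $0.72-0.1>1/2$.

Let $\nu_p$ be the restriction of $\nu$ to the runs that name $p$, and let $|\nu_p|$ be its mass. The points with $|\nu_p|\ge1/(4n)$ carry mass at least $1/4$. By Lemma 5.4(B), there are at least $n/(4\Gamma^4)$ of them.

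An action is *popular* if a run performs it with probability more than $\Lambda$. At most $(t+1)/\Lambda\le n/\Gamma^8$ actions are popular. Call $p$ *rich* if $|\nu_p|\ge1/(4n)$ and naming $p$ is not popular. At least $n/(5\Gamma^4)$ points are rich.

*The view.* Take the true hints and all the popular cells. Take every other cell independently with probability $\zeta=\Gamma^{-9}$. Since $\zeta S\le n/\Gamma^8$, with probability at least $0.9$ we take at most $11n/\Gamma^8$ cells. We claim that each rich point $p$ is exposed with probability at least $3/4$.

*Pivots.* Let $Q=16t\zeta^{-2t}$. The *pivots* of $p$ are the action of naming $p$, and the probes to those unpopular cells that are probed by runs of total $\nu_p$-mass at least $|\nu_p|/Q$. There are at most $tQ+1\le17t^2\zeta^{-2t}$ pivots. None is popular, so each satisfies the first condition of (5.6).

The *prefix* of a run that names $p$ is the set of unpopular cells it probes before its first pivot. If the whole prefix is in the view, the run reaches that pivot.

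Let $W$ be the $\nu_p$-mass of the runs whose prefixes are in the view. Then $\mathbb EW\ge\zeta^t|\nu_p|$. Disjoint prefixes are included independently. No cell of a prefix is a pivot, so the runs whose prefixes meet a given prefix have mass at most $t|\nu_p|/Q$. Therefore
$$\operatorname{Var}W\le\frac{t\,|\nu_p|^2}Q=\frac{\zeta^{2t}|\nu_p|^2}{16}.$$
By Chebyshev's inequality, $W\ge\zeta^t|\nu_p|/2\ge\zeta^t/(8n)$ with probability at least $3/4$.

*Exposure.* In that case, some single pivot $a$ is reached by runs of $\nu_p$-mass at least
$$\frac{\zeta^{3t}}{136\,t^2n}\ge T\eta.$$
Split this mass according to the label $b=b_p(q)$. Only labels of $E_p$ occur, because the pairs are typical. The part with label $b$ is at most $T\psi_{p,a}(b)$, by the bound on the density. It is also at most $1/(nB)$, by Lemma 5.4(C). Dividing by $T\ge1$ gives the second condition of (5.6), which proves the claim.

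By Markov's inequality, with probability at least $1/2$, at least half of the rich points are exposed. So some view of the allowed size exposes at least $n/(10\Gamma^4)\ge n/\Gamma^5$ points. ∎

*Proof of Theorem 5.2.* The instance is good with probability at least $0.4$, so Lemmas 5.5 and 5.6 contradict each other. Hence $T\Gamma^{40t}\ge n^{1/(6m)}$, where $m=O(\log^2c)$. ∎

**Corollary 5.7.** *Fix $c\ge2$ and $A>1$. Consider static cell-probe data-structures for $A$-order-fair sampling with queries $q\in P$. Let the dimension, the description length of a point, and the word size be sufficiently large powers of $\log n$. With $t$ expected probes, the space must be at least*
$$n^{1+\Omega(1/(t\log^2c))}\big/\mathrm{polylog}\,n.$$
*For every sufficiently large constant $t$, the optimal space is $n^{1+\Theta(1/\log^2c)}$, with constants that depend only on $t$.*

*Proof.* Regard the entire query algorithm, cut off after $10t$ probes, as one trial. By Markov's inequality, $\min(\mu_q,\pi_q)$ has mass at least $0.9$. This is all that Lemma 5.6 uses, so Theorem 5.2 applies with $T=1$ and $10t$ probes per trial. For given $n$ and $c$, each point of the hard instance is described by $O(\log n)$ bits. The upper bound is Lemma 4.5. ∎
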